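\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Multivariable analytic interpolation with unequal observability indices:\\ Sharp degree bounds for robustness and density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider real rational $\ell\times\ell$ functions, $\ell\ge2$, that are strictly positive real and satisfy $n+1\ge2$ matrix interpolation conditions. The Riccati approach of Cui and Lindquist produces interpolants of McMillan degree at most $\ell n$, but only those with no observability index above $n$. We ask whether the remaining interpolants are limits of these, and whether they survive small changes of the data. Both answers depend on a single rank defect $\mu$ of the data. The Riccati interpolants are dense if and only if $\mu=0$. Under a degree bound $d\ge\ell n$, all interpolants survive if and only if $d\ge\ell n+\mu-1$. Consequently the least degree bound that is robust for all data is $\ell(n+1)-1$.
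\end{abstract}

\section{Introduction}\label{intro}

Many tasks in spectral estimation and control call for a real rational $\ell\times\ell$ function $F$, without poles in the closed unit disc, such that
\begin{equation}\label{pos}
F(e^{i\theta})+F(e^{-i\theta})'>0\quad\text{for all }\theta
\end{equation}
and such that $F^{(k)}(z_j)$, $0\le k<n_j$, take prescribed values at distinct points $z_0=0,z_1,\dots,z_m$ of the open disc. Nodes and values are self-conjugate, and $'$ is transposition. Set
\[
\tau(z)=\prod_{j=0}^m(z-z_j)^{n_j},\qquad n=\deg\tau-1 .
\]
We assume throughout that $\ell\ge2$ and $n\ge1$. We identify the data with their Hermite interpolation polynomial, normalized as
\[
W(z)=\tfrac12I+C_1z+\dots+C_nz^n .
\]
In covariance extension, where $\tau=z^{n+1}$, the $C_k$ are the covariance lags. The interpolation conditions read
\begin{equation}\label{int}
F\equiv W,
\end{equation}
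where $\equiv$ means that the difference divided by $\tau$ is analytic in the disc.

A function $F$ as above will be called a \emph{solution}. Let $\cF_d(W)$ be the set of solutions of McMillan degree at most $d$, poles at infinity included, with the supremum norm on the disc. Let $\cW_+$ be the set of data that have a solution. These are the data with a positive definite Pick matrix \cite{BLN}.

For scalar functions, $\cF_n(W)$ is completely parameterized by spectral zeros, and each solution moves continuously with the data \cite{G87,BLGM,BGL}. In the matrix case the customary degree bound is $\ell n$, and various classes of solutions have been constructed; see, e.g., \cite{BLN,TG,ZB}. Cui and Lindquist \cite{CL19,CL20} obtain solutions from a modified Riccati equation, the Covariance Extension Equation (CEE). They show that a matrix which must be inverted to set up this equation is nonsingular only for realizations with equal observability indices. A solution of degree at most $\ell n$ with an index above $n$ is therefore out of reach.

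In this paper we study the solutions that are left out. When do they exist? Can they be approximated by CEE interpolants? Can they be continued when the data move, as a homotopy method would require? To make the last question precise, call $F\in\cF_d(W)$ \emph{robust} if for every $\varepsilon>0$ there is a $\delta>0$ such that $\cF_d(\tilde W)$ contains a function within $\varepsilon$ of $F$ whenever $\|\tilde W-W\|<\delta$. Adding a constant does not change the degree, so it is immaterial whether $\tilde W(0)=\frac12I$ is required, and we shall not require it.

The answers involve the integers
\begin{equation}\label{mu}
\begin{split}
\mu_L&=\ell-\rank\begin{bmatrix}C_1&\cdots&C_n\end{bmatrix},\\
\mu_R&=\ell-\rank\begin{bmatrix}C_1'&\cdots&C_n'\end{bmatrix},
\end{split}
\end{equation}
and $\mu=\max(\mu_L,\mu_R)$. Generic data have $\mu=0$, whereas white noise, where the homotopy of \cite{CL19} starts, has $\mu=\ell$. For $W\in\cW_+$ and the bound $\ell n$ we prove that solutions are left out precisely when some solution has degree less than $\ell n$, and that there are three cases.
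\begin{itemize}
\item If $\mu=0$, the CEE interpolants are dense and all solutions are robust.
\item If $\mu=1$, they are not dense, but all solutions are still robust.
\item If $\mu\ge2$, they are not dense, and some solutions are not robust.
\end{itemize}
More generally, we find the exact thresholds for every bound $d\ge\ell n$.

The closest earlier work lies outside positive real interpolation. For $\tau=z^2$ the datum $C_1$ is the product of the output and input matrices of a realization, and Behrends \cite{Beh} determined where matrix multiplication is locally open; see also \cite{NR}. For general $\tau$, the correspondence between systems and vector bundles \cite{MH} places the complex interpolants of given degree in a Quot scheme. Popa and Roth \cite{PR} proved that such schemes are irreducible and generically smooth in large degree. On the projective line, Lin and Lysek \cite{LL} described the components of the locally free locus and gave a criterion for its irreducibility. Our density statement is a real and positive counterpart of these results. However, complex irreducibility does not give density of real points, and an extra component need not contain a function satisfying \eqref{pos}. Moreover, those results concern a fixed bundle, that is, fixed data, while robustness concerns varying data. Our proofs do not use them.

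Section~\ref{prel} collects some facts on polynomial bases, and Section~\ref{equal} identifies the CEE interpolants. In Section~\ref{unequal} we develop deformations that change the indices while keeping the data. These yield the main results in Section~\ref{main}. Examples and some open questions follow in Sections~\ref{examples} and~\ref{conclusion}.

\section{Preliminaries}\label{prel}

We write $k_+=\max(k,0)$ and let $e_1,\dots,e_\ell$ be the unit vectors. All polynomials are real. Let $F$ be real rational and analytic in the closed disc. In the spirit of \cite{ABKW}, we consider polynomial rows $x=(a,b)$ of length $2\ell$ and the modules
\[
\cM(F)=\{x\mid aF=b\},\qquad \cE=\{x\mid aW\equiv b\}.
\]
Their subspaces of rows of degree at most $k$ are denoted $\cM_k(F)$ and $\cE_k$. If $F\equiv W$, then $\cM(F)\subset\cE$.

The following facts are standard \cite{For,Kai}. An $\ell\times2\ell$ matrix $X=\begin{bmatrix}X_1&X_2\end{bmatrix}$ with rows $x_i\in\cM(F)$ is a \emph{minimal basis} of $\cM(F)$ if it has rank $\ell$ at every complex point and the leading coefficients of its rows are linearly independent. Minimal bases exist and generate $\cM(F)$. The block $X_1$ is invertible in the closed disc, and $F=X_1^{-1}X_2$. The row degrees, ordered as $t_1\ge\dots\ge t_\ell\ge0$, are the observability indices of a minimal realization of $F(z^{-1})$, and
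\begin{equation}\label{dimM}
\deg F=\sum_it_i,\qquad \dim\cM_k(F)=\sum_i(k+1-t_i)_+ .
\end{equation}
Any other polynomial fraction $F=\tilde X_1^{-1}\tilde X_2$ has $\tilde X$ equal to a polynomial left multiple of $X$. Hence $\deg F$ is at most the largest degree of an $\ell\times\ell$ minor of $\tilde X$.

Likewise, the right kernel of $X$ has a minimal basis
\[
Y=\begin{bmatrix}FY_0\\-Y_0\end{bmatrix},
\]
with $Y_0$ invertible in the closed disc. Its column degrees $s_1\ge\dots\ge s_\ell$ are the controllability indices, and they also sum to $\deg F$. Since $xY=(aF-b)Y_0$, for a solution $F$ we have
\begin{equation}\label{xY}
x\in\cM(F)\Leftrightarrow xY=0,\qquad x\in\cE\Leftrightarrow xY\equiv0 .
\end{equation}
Transposing $F$ and $W$ preserves \eqref{pos} and \eqref{int}. It interchanges the two sets of indices, as well as $\mu_L$ and $\mu_R$.

Two continuity properties will be used repeatedly. First, let $X$ be a minimal basis for a solution $F$. If $\tilde X$ has rows in $\cE$ and is uniformly close to $X$ on the disc, then $\tilde X_1^{-1}\tilde X_2$ is a solution close to $F$. Second, $\cM_k(F)$ is the kernel of a linear map depending continuously on $F$, and $\deg F$ is the rank of a Hankel matrix. Therefore a sufficiently small change of $F$ cannot increase $\dim\cM_k(F)$ for a given $k$, and cannot decrease $t_\ell$, $s_\ell$ or $\deg F$. We refer to this as \emph{semicontinuity}.

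Next take a minimal realization
\begin{equation}\label{real}
F(z)=D+zH(I-zA)^{-1}G
\end{equation}
and set $K=zH(I-zA)^{-1}$ and $\bar K=z(I-zA)^{-1}G$. The following known fact is a form of \cite[Lemma 1]{CL19}.

\medskip
\begin{lemma}\label{state}
As $\xi$ ranges over the state space, $X_1K\xi$ ranges over all polynomial columns $p$ with $p(0)=0$ and $\deg p_i\le t_i$.
\end{lemma}

\begin{proof}
If $F_j$ is the Taylor polynomial of $F$ of order $j$, then
\[
X_1KA^jG=z^{-j}(X_2-X_1F_j).
\]
The left member vanishes at $0$, so this is a polynomial matrix with row degrees at most $t_i$. By reachability every $X_1K\xi$ has the stated form. By observability the map is injective, and both spaces have dimension $\sum t_i$.
\end{proof}
\medskip

The defect $\mu$ enters through the next estimate.

\medskip
\begin{lemma}\label{dimE}
We have $\dim\cE_0=\mu_L$, $\dim\cE_{n-1}=\ell(n-1)+\mu_R$ and $\dim\cE_n=\ell(n+1)$. Moreover,
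\begin{equation}\label{Ebound}
\dim\cE_k\le\ell k+\mu,\qquad 0\le k\le n-1 .
\end{equation}
\end{lemma}

\begin{proof}
In $\cE_n$ the row $a$ is arbitrary of degree at most $n$, and $b$ is the remainder of $aW$ modulo $\tau$. The elements of $\cE_0$ are the constant rows $(a,\frac12a)$ with $aC_k=0$ for all $k$.

Let $[p]$ be the coefficient of $z^n$ in the remainder of $p$. Then $\cE_{n-1}$ is isomorphic to the kernel of $a\mapsto[aW]$ on the rows of degree less than $n$. A vector $v$ annihilates the range of this map if and only if $[z^kWv]=0$ for $0\le k<n$. This holds if $Wv$ is constant, and otherwise it fails for $k=n-\deg Wv$. Hence the map has rank $\ell-\mu_R$, which gives $\dim\cE_{n-1}$.

Finally, $\dim\cE_k-\dim\cE_{k-1}$ is the dimension of the space of coefficients of $z^k$ in elements of $\cE_k$. It is nondecreasing in $k$, since $z\cE\subset\cE$. Thus $\dim\cE_k-\ell k$ is convex in $k$, and its values at $0$ and $n-1$ are $\mu_L$ and $\mu_R$.
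\end{proof}

\section{A review of the case of equal indices}\label{equal}

The interpolants in \cite{CL19} have the form
\begin{equation}\label{AB}
F=\tfrac12A_*^{-1}B_*,
\end{equation}
where $A_*$ and $B_*$ are matrix polynomials of degree at most $n$, equal to $I$ at the origin and invertible in the closed disc. Such a fraction has an observable, possibly nonminimal, realization with all indices equal to $n$. The derivation in \cite{CL19} associates with each solution \eqref{AB} a numerator parameter $\Sigma$ and a matrix $P\ge0$ satisfying the CEE
\begin{equation}\label{CEE}
\begin{split}
P&=\Gamma(P-PH'HP)\Gamma'+GG',\\
G&=u+U(\Sigma+\Gamma PH'),
\end{split}
\end{equation}
and $F$ is recovered from $(\Sigma,P)$. Here $H$ is fixed, $\Gamma$ depends on $\Sigma$, and $(u,U)$ depend on the data. We therefore call the solutions of the form \eqref{AB} the \emph{CEE interpolants}. Equation \eqref{CEE} itself will not be needed.

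A solution is a CEE interpolant if and only if $t_1\le n$. Indeed, \eqref{AB} supplies $\ell$ rows in $\cM_n(F)$ that are independent over $\mathbb{R}(z)$, which forces $t_1\le n$. Conversely, if $t_1\le n$, take $A_*=X_1(0)^{-1}X_1$ and $B_*=2A_*F$; note that $F$ is invertible in the closed disc by \eqref{pos}.

For $d\ge\ell n$ we define more generally
\begin{equation}\label{Gd}
\cG_d(W)=\Big\{F\in\cF_d(W)\;\Big|\;\sum_i\max(t_i,n)\le d\Big\}.
\end{equation}
Then $\cG_{\ell n}(W)$ is the set of CEE interpolants.

\medskip
\begin{lemma}\label{Grobust}
The robust elements of $\cF_d(W)$ form a closed subset containing $\cG_d(W)$.
\end{lemma}

\begin{proof}
Closedness follows from the triangle inequality. Given $F\in\cG_d(W)$ and $\tilde W$, let $\Delta$ be the remainder of $X_1(\tilde W-W)$ modulo $\tau$. Then $\tilde F=X_1^{-1}(X_2+\Delta)$ interpolates $\tilde W$ and has degree at most $\sum\max(t_i,n)\le d$. It tends to $F$ as $\tilde W\to W$, so it eventually satisfies \eqref{pos}.
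\end{proof}

\section{The case of unequal indices}\label{unequal}

We begin with a first-order criterion for robustness. It involves both sets of indices, and is a state-space version of the usual obstruction count for Quot schemes.

\medskip
\begin{lemma}\label{jac}
At a minimal realization \eqref{real} of a solution, the Jacobian of the map from $(D,H,G,A)$ to the interpolation data has a range of codimension
\[
\sum_{i,j}(n-t_i-s_j)_+ .
\]
In particular, $F\in\cF_d(W)$ is robust if $t_\ell+s_\ell\ge n$.
\end{lemma}

\begin{proof}
Differentiation gives
\[
\delta F=\begin{bmatrix}I&K\end{bmatrix}
\begin{bmatrix}\delta D&\delta H\\ \delta G&\delta A\end{bmatrix}
\begin{bmatrix}I\\ \bar K\end{bmatrix}.
\]
Since $X_1(0)$ is invertible, Lemma~\ref{state} shows that the columns of $X_1\begin{bmatrix}I&K\end{bmatrix}$ span all polynomial columns with $\deg p_i\le t_i$. The transposed statement holds for the last factor multiplied by $Y_0$. Hence $X_1\,\delta F\,Y_0$ ranges over all polynomial matrices whose $(i,j)$ entry has degree at most $t_i+s_j$. Modulo $\tau$, that entry ranges over a subspace of codimension $(n-t_i-s_j)_+$. Multiplication by $X_1$ and $Y_0$ is invertible modulo $\tau$, so the formula follows. The last statement holds because a submersion is locally open.
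\end{proof}
\medskip

We now give three ways of changing the indices of a solution without changing the data. The first raises one index.

\medskip
\begin{lemma}\label{raise}
Let $X$ be a minimal basis for a solution $F$, let $k>t_i$, and let $x\in\cE_k\setminus\cM(F)$. There are arbitrarily small nonzero $\alpha,\varepsilon$ such that replacing $x_i$ by
\[
(1+\alpha z^{k-t_i})x_i+\varepsilon x
\]
gives a minimal basis for a solution close to $F$, with $t_i$ replaced by $k$. Such an $x$ exists if $k>n$, and also if $k=n$ and $F$ is not constant.
\end{lemma}

\begin{proof}
The $\ell+1$ rows $x_1,\dots,x_\ell,x$ are independent at all but finitely many complex points. Where they are independent, the new matrix has rank $\ell$ because $\varepsilon\ne0$. At the exceptional points it has rank $\ell$ for small $\alpha,\varepsilon$, by continuity. The coefficient of $z^k$ in the new row is $\alpha$ times the leading coefficient of $x_i$, plus $O(\varepsilon)$. Thus the leading coefficients are independent when $\varepsilon/\alpha$ is small. All rows lie in $\cE$, so we obtain a nearby solution.

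If $k>n$, take $x=(0,\tau e_j')$ for any $j$. If $F$ is not constant, then $\dim\cM_n(F)<\ell(n+1)=\dim\cE_n$ by \eqref{dimM}.
\end{proof}
\medskip

The second removes a state. It adapts the projection used for covariance equivalent realizations in \cite{YWS}, and in general it is not a small change.

\medskip
\begin{lemma}\label{lower}
If a solution has $t_1>n$ or $s_1>n$, then there is a solution of smaller degree.
\end{lemma}

\begin{proof}
By transposition we may assume that $t_1>n$. The strict positive real lemma \cite{Ran} states that, for $D=\frac12I$, the matrix $A$ is stable and \eqref{pos} holds if and only if
\[
\begin{bmatrix}Q-AQA'&G-AQH'\\G'-HQA'&I-HQH'\end{bmatrix}>0
\]
for some $Q>0$. In coordinates where $Q=I$, this is equivalent to
\begin{equation}\label{LMI}
\begin{bmatrix}I&G&A\\G'&I&H\\A'&H'&I\end{bmatrix}>0 .
\end{equation}

Since $\tau(0)=0$ and $\deg\tau\le t_1$, Lemma~\ref{state} gives a $\xi\ne0$ with $X_1K\xi=\tau e_1$. Thus $K\xi\equiv0$. Let the columns of $V$ be an orthonormal basis of $\xi^\perp$, so that $KVV'\equiv K$. The triple
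\[
(\hat H,\hat A,\hat G)=(HV,V'AV,V'G)
\]
satisfies \eqref{LMI}, as is seen by compressing with $\diag(V,I,V)$. Moreover,
\[
KV(I-z\hat A)\equiv K(I-zA)V=z\hat H .
\]
Hence $z\hat H(I-z\hat A)^{-1}\hat G\equiv KVV'G\equiv KG$, and the smaller system is a solution.
\end{proof}
\medskip

The third deformation is the central one. It increases the smallest index, or reduces its multiplicity, at constant degree. We add to the last row of $X$ a row whose degree may be high, but whose high-order part cancels in every maximal minor.

\medskip
\begin{lemma}\label{key}
Let $F$ be a solution of degree $d$, and set $t=t_\ell$. Suppose that
\begin{equation}\label{keyineq}
\sum_j(t+s_j-n)_+\ge\dim\cE_t .
\end{equation}
Then there are solutions $\tilde F$ of degree $d$, arbitrarily close to $F$, with $\dim\cM_t(\tilde F)<\dim\cM_t(F)$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the space of polynomial rows $\psi$ of length $\ell$ with $\deg\psi_j<t+s_j-n$. Its dimension is the left member of \eqref{keyineq}. By \eqref{xY} there is a linear map
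\begin{equation}\label{map}
\cE_t\to\Psi,\qquad x\mapsto xY/\tau .
\end{equation}
It sends $x_\ell$ to zero, so by \eqref{keyineq} it is not surjective. Fix $\psi\in\Psi$ outside its range.

We first construct a row $x\in\cE$ such that
\begin{equation}\label{xprop}
xY=\tau\psi,\qquad x=\sum_{i<\ell}f_ix_i+O(z^t)\quad(z\to\infty)
\end{equation}
with rational $f_i$. Since $Y$ has full rank everywhere, it has a polynomial left inverse $Y^\sharp$. The row $w=\tau\psi Y^\sharp$ lies in $\cE$, and $wY=\tau\psi$. Set $Z=\diag(z^{-s_j})$. Then $YZ$ is proper and has full column rank at infinity, so it has a proper rational left inverse $Y^\flat$. The row $w_\infty=\tau\psi ZY^\flat$ is $O(z^t)$, and $w_\infty Y=\tau\psi$. Hence $(w-w_\infty)Y=0$, and therefore
\[
w=w_\infty+\sum_{i\le\ell}f_ix_i
\]
with rational $f_i$. If $q$ is the polynomial part of $f_\ell$, then $x=w-qx_\ell$ satisfies \eqref{xprop}.

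For small $\varepsilon$ the matrix $X^\varepsilon=X+\varepsilon e_\ell x$ defines a solution $F_\varepsilon$, and $F_\varepsilon\to F$ as $\varepsilon\to0$. The $\ell\times\ell$ minors of $X^\varepsilon$ do not change when $\varepsilon\sum_{i<\ell}f_ix_i$ is subtracted from the last row. By \eqref{xprop} they are therefore $O(z^d)$. Thus $\deg F_\varepsilon\le d$, and equality holds by semicontinuity.

Suppose that $\dim\cM_t(F_\varepsilon)=\dim\cM_t(F)$ along a sequence of nonzero $\varepsilon\to0$. Being kernels of constant dimension, these spaces converge to $\cM_t(F)$. Hence there are $y_\varepsilon=(a_\varepsilon,b_\varepsilon)\in\cM_t(F_\varepsilon)\subset\cE_t$ with $y_\varepsilon\to x_\ell$. We have $y_\varepsilon=p_\varepsilon X^\varepsilon$, where $p_\varepsilon=a_\varepsilon(X_1^\varepsilon)^{-1}\to e_\ell'$ uniformly on the disc. Since $X^\varepsilon Y=\varepsilon\tau e_\ell\psi$,
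\[
(\varepsilon^{-1}y_\varepsilon)Y/\tau=(p_\varepsilon e_\ell)\psi\to\psi .
\]
The range of \eqref{map} is finite-dimensional, hence closed, so it contains $\psi$. This is a contradiction. By semicontinuity, the dimension drops for all small $\varepsilon\ne0$.
\end{proof}
\medskip

Finally we construct solutions whose large indices cannot be removed by a small change. Let $E_r$ consist of the first $r$ columns of $I$.

\medskip
\begin{lemma}\label{rigid}
Let $W\in\cW_+$ and $1\le r\le\ell-1$, and suppose that $C_kE_r=0$ for all $k$. Then there is a solution $F$ of degree $\ell n+r-1$ with observability indices
\begin{equation}\label{pattern}
(\underbrace{n+1,\dots,n+1}_{r},\underbrace{n,\dots,n}_{\ell-r-1},n-1)
\end{equation}
and with the following property. Every real rational $\tilde F$ sufficiently close to $F$ with $(\tilde F-\frac12I)E_r\equiv0$ has at least $r$ observability indices greater than $n$.
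\end{lemma}

\begin{proof}
Start from a solution $F$ of least degree. By Lemma~\ref{lower}, $t_1\le n$ and $s_1\le n$. The polynomial matrix
\begin{equation}\label{N}
N=(X_2-\tfrac12X_1)E_r=X_1(F-\tfrac12I)E_r
\end{equation}
has degree at most $n$ and is divisible by $\tau$, so $N=0$. Thus $Fe_1=\frac12e_1$ and $s_\ell=0$. It follows that $\deg F\le(\ell-1)n$, and hence $t_\ell\le n-1$.

Now apply Lemma~\ref{raise} row by row, keeping the names $F$ and $X$. For $i=1,\dots,r$, raise the degree of row $i$ to $n+1$ using $x=(0,\tau e_i')$. After this $F$ is not constant, so rows $r+1,\dots,\ell-1$ can be raised to degree $n$ where necessary. If the last row has degree less than $n-1$, then $n\ge2$, and by Lemma~\ref{dimE}
\[
\dim\cM_{n-1}(F)\le n<\ell(n-1)+\mu_R=\dim\cE_{n-1}.
\]
So that row can be raised to degree $n-1$. This gives \eqref{pattern}.

The first $r$ rows of \eqref{N} now form $\tau$ times a nonsingular diagonal matrix. Hence $(F-\frac12I)E_r$ has rank $r$ over $\mathbb{R}(z)$, and so does $(\tilde F-\frac12I)E_r$ for $\tilde F$ close to $F$. The matrix \eqref{N} formed for $\tilde F$ then has at least $r$ nonzero rows. If it is divisible by $\tau$, these rows have degree greater than $n$, and so do the corresponding rows of the minimal basis for $\tilde F$.
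\end{proof}

\section{Main results}\label{main}

\subsection{Robustness and density}

\begin{thm}\label{mainthm}
Let $\ell\ge2$, $n\ge1$, $W\in\cW_+$ and $d\ge\ell n$, and let $\mu$ be the larger of the two defects \eqref{mu}.
\begin{enumerate}
\item[(i)] Every element of $\cF_d(W)$ is robust if and only if $d\ge\ell n+\mu-1$.
\item[(ii)] The set $\cG_d(W)$ is dense in $\cF_d(W)$ if and only if $d\ge\ell n+\mu$.
\end{enumerate}
In particular, all solutions of degree at most $\ell n$ are robust under that bound if and only if $\mu\le1$, and the CEE interpolants are dense among them if and only if $\mu=0$.
\end{thm}

\medskip
\begin{proof}
\emph{Sufficiency.} Let $\mathcal{U}$ be a nonempty open subset of $\cF_d(W)$ that does not meet $\cG_d(W)$. Its elements have $t_1>n$, so by Lemma~\ref{raise} it contains solutions of degree exactly $d$. Among these, choose $F$ to minimize $\sum_{k=0}^{n-1}\dim\cM_k(F)$. Since $F\notin\cG_d(W)$, we have $t=t_\ell\le n-1$.

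If \eqref{keyineq} held, Lemma~\ref{key} and semicontinuity would contradict the choice of $F$. Hence, by \eqref{Ebound},
\[
\sum_j(t+s_j-n)_+\le\ell t+\mu-1 .
\]
Since $\sum s_j=d$, the left member equals
\[
\ell(t-n)+d+\sum_j(n-t-s_j)_+ .
\]
Consequently
\begin{equation}\label{final}
\sum_j(n-t-s_j)_+\le\ell n+\mu-1-d .
\end{equation}

If $d\ge\ell n+\mu$, then \eqref{final} is impossible, so no such $\mathcal{U}$ exists and $\cG_d(W)$ is dense. If $d=\ell n+\mu-1$, then \eqref{final} gives $t_\ell+s_\ell\ge n$, and $F$ is robust by Lemma~\ref{jac}. In both cases every nonempty open set meets $\cG_d(W)$ or contains a robust element. By Lemma~\ref{Grobust}, all elements are robust.

\emph{Necessity in (i).} Let $\ell n\le d\le\ell n+\mu-2$, and set $r=d-\ell n+1$, so that $1\le r\le\mu-1$. By transposition we may assume that $\mu=\mu_R$. After a change $F\mapsto O'FO$ with $O$ orthogonal, the first $\mu$ columns of every $C_k$ vanish.

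Take $F\in\cF_d(W)$ from Lemma~\ref{rigid}. By \eqref{pattern}, $\cM_{n-1}(F)$ is spanned by $x_\ell=(a,b)$. Set $v=a(0)'$, which is nonzero because $X_1(0)$ is invertible, and consider the data
\[
W_\eta=W+\eta\,\frac{\tau(z)}{z}\,v\,e_{r+1}',\qquad\eta\ne0 .
\]

Suppose that $F$ is robust. Then there are $F_\eta\in\cF_d(W_\eta)$ with $F_\eta\to F$ along a sequence $\eta\to0$. The first $r$ columns of the data are unchanged, so by Lemma~\ref{rigid} the $r$ largest indices of $F_\eta$ eventually exceed $n$. The other $\ell-r$ indices sum to at most
\[
d-r(n+1)=(\ell-r)n-1 .
\]
Thus $\cM_{n-1}(F_\eta)$ contains a row $(a_\eta,b_\eta)$ of norm one. Column $r+1$ of the relation $b_\eta\equiv a_\eta W_\eta$ reads
\[
(b_\eta-\tfrac12a_\eta)e_{r+1}\equiv\eta\,(a_\eta v)\frac{\tau}{z}\equiv\eta\,\big(a_\eta(0)v\big)\frac{\tau}{z}.
\]
The outer members have degree at most $n$, so they are equal. The left one has degree less than $n$, whereas $\deg(\tau/z)=n$. Hence $a_\eta(0)v=0$. A subsequence of $(a_\eta,b_\eta)$ converges to a nonzero element of $\cM_{n-1}(F)$. This gives $a(0)v=0$, contrary to the choice of $v$.

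\emph{Necessity in (ii).} If $d\le\ell n+\mu-2$, there is an element that is not robust, and by Lemma~\ref{Grobust} it lies outside the closure of $\cG_d(W)$. It remains to treat $d=\ell n+\mu-1$ with $\mu\ge1$.

First suppose that $\mu_L<\mu$. Then the $C_k$ are not all zero, so $\mu=\mu_R\le\ell-1$. After an orthogonal change as above, apply Lemma~\ref{rigid} with $r=\mu$. The resulting $F$ has degree $d$, and all nearby solutions satisfy $\sum\max(t_i,n)\ge\ell n+\mu>d$.

Next suppose that $\mu_L=\mu$. We construct a solution $F$ with controllability indices $(n+\mu-1,n,\dots,n)$. Start from a solution of least degree, which has $s_1\le n$ by Lemma~\ref{lower}, and use the transposed form of Lemma~\ref{raise}. If $\mu\ge2$, first raise $s_1$ to $n+\mu-1$. If $\mu=1$, then $\mu<\ell$, so the data are not constant. In either case we now have a nonconstant solution, and every index below $n$ can be raised to $n$.

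By semicontinuity, any $\tilde F\in\cF_d(W)$ close to $F$ has degree $d$ and controllability indices $\tilde s_j\ge n$. The map $x\mapsto x\tilde Y/\tau$ sends $\cE_0$, of dimension $\mu$, into a space of dimension $\sum(\tilde s_j-n)=\mu-1$. Its kernel $\cM_0(\tilde F)$ is therefore nonzero, so $\tilde t_\ell=0$. Thus $\sum\max(\tilde t_i,n)\ge d+n$, and $\tilde F\notin\cG_d(W)$.
\end{proof}

\medskip
\begin{cor}\label{uniform}
Let $\ell\ge2$, $n\ge1$ and $d\ge0$, and fix the nodes. Every element of $\cF_d(W)$ is robust for every $W\in\cW_+$ if and only if
\[
d\ge\ell(n+1)-1 .
\]
\end{cor}

\begin{proof}
We have $\mu\le\ell$, with equality for $W=\frac12I$. Thus Theorem~\ref{mainthm} settles the case $d\ge\ell n$.

If $d<\ell n$, the constant solution $\frac12I$ is not robust. Indeed, let $\tilde F\equiv\frac12I+\eta(\tau/z)I$ with $\eta\ne0$. Then $\tilde F-\frac12I=(\tau/z)(\eta I+zR)$ with $R$ analytic in the disc. Its determinant is not identically zero and has at least $\ell n$ zeros. It also equals $\det(\tilde X_2-\frac12\tilde X_1)/\det\tilde X_1$, whose numerator has degree at most $\deg\tilde F$. Hence $\deg\tilde F\ge\ell n$.
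\end{proof}
\medskip

The scalar bound $n$ can be generalized either as $\ell n$ or as the order of the Pick matrix minus one. The first guarantees that a solution exists. By Corollary~\ref{uniform}, the second is what is needed for all solutions to be robust.

\subsection{When the CEE gives all solutions}

\begin{thm}\label{complete}
Let $\ell\ge2$, $n\ge1$ and $W\in\cW_+$. Every element of $\cF_{\ell n}(W)$ is a CEE interpolant if and only if no solution has degree less than $\ell n$.
\end{thm}

\begin{proof}
If some $F\in\cF_{\ell n}(W)$ has $t_1>n$, Lemma~\ref{lower} gives a solution of degree less than $\ell n$. Conversely, suppose that a solution of least degree has degree less than $\ell n$. It has $t_1\le n$ by Lemma~\ref{lower}, and $t_\ell\le n-1$. Raise $t_1$ to $n+1$ by Lemma~\ref{raise}. The new solution is not a CEE interpolant, and its degree is at most
\[
(n+1)+(\ell-2)n+(n-1)=\ell n .
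\]
\end{proof}

\section{Some illustrative examples}\label{examples}

We give one example for each of the three cases in Section~\ref{intro}. The first two have $\ell=2$, $\tau=z^2$ and $d=\ell n=2$.

\subsection{A solution that is not robust}

The function
\[
F(z)=\tfrac12I+\tfrac14\begin{bmatrix}z^2&0\\0&0\end{bmatrix}
\]
is a solution of degree two for $C_1=0$, so $\mu=2$. Change the data to $C_1=\diag(0,\eta)$ with $\eta\ne0$. If $\tilde F$ is an interpolant and $c$ is the coefficient of $z^2$ in $\tilde F_{11}$, then
\[
\det(\tilde F-\tfrac12I)=\eta c\,z^3+O(z^4).
\]
For $\deg\tilde F\le2$ this forces $c=0$. Hence $\|\tilde F-F\|\ge\frac14$, however small $\eta$ is. With the bound $d=3$ of Corollary~\ref{uniform}, we may take $\tilde F=F+\diag(0,\eta z)$.

\subsection{A robust solution far from all CEE interpolants}

The function
\[
F(z)=\tfrac12I+\tfrac14\begin{bmatrix}z&z^2\\0&0\end{bmatrix}
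\]
is a solution of degree two for $C_1=\diag(\frac14,0)$. Here $\mu=1$, so $F$ is robust. By the argument following \eqref{N}, every CEE interpolant has second column $\frac12e_2$. Its distance to $F$ is therefore at least $\frac14$.

\subsection{Density without completeness}

Let $\ell\ge2$ and $n\ge2$, let the nodes be arbitrary, and take $W=\frac12I+\frac14z^{n-1}I$. Then $\mu=0$ for all nearby data. The solution $F=W$ has $t_\ell+s_\ell=2(n-1)\ge n$. By Lemma~\ref{jac}, all nearby data have a solution of degree at most $\ell(n-1)$. Theorems~\ref{mainthm} and~\ref{complete} now give an open set of data for which the CEE interpolants form a dense proper subset of the solutions of degree at most $\ell n$.

\section{Concluding remarks}\label{conclusion}

When $\mu=0$, the restriction to equal observability indices in \cite{CL19} loses only limits of CEE interpolants. For all other data in $\cW_+$ it loses a nonempty open set of solutions, and for $\mu\ge2$ some of these are not robust within the degree bound $\ell n$.

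Our results concern the solution set as a whole, and say nothing about existence or uniqueness in \eqref{CEE} for a prescribed $\Sigma$. Two further questions remain. One is the best modulus of continuity at a robust solution where the Jacobian in Lemma~\ref{jac} is not surjective. The other is a criterion for individual data when $d<\ell n$.

\end{document}
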